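\documentclass[a4paper,10pt,oneside]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\m}{\mathfrak{m}}
\newcommand{\B}{\mathrm{B}}
\newcommand{\I}{\mathrm{I}}
\DeclareMathOperator{\ini}{in}

\begin{document}

\title{Nonnegative Polynomials on the Simplex with no Certificate on any Subdivision of Lower Degree}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a quintic in three variables that is positive on the standard simplex except at one vertex. Its nonnegativity cannot be certified by subdividing the simplex along hypersurfaces of lower degree and expanding the quintic, on each cell, in products of the defining inequalities, even if the coefficients may be sums of squares of any degree. With such coefficients, examples of degree $d\geq2$ in $n$ variables with finitely many zeros exist exactly when $n\geq3$, $d\geq4$ and $(n,d)\neq(3,4)$. In two variables, where Sloth showed that triangulations can fail, curves of lower degree and nonnegative constant coefficients always suffice.
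\end{abstract}

\section{Introduction}
A common way to prove a polynomial inequality on a simplex is to cut the simplex into cells and to expand the polynomial in products of the inequalities that define each cell. The Bernstein method does this with straight cuts, and it succeeds for every strictly positive polynomial \cite{Leroy}. Expansions on more general cells go back to Krivine and Handelman \cite{Krivine,Handelman}.

Polynomials with zeros are more delicate, and criteria for a fixed cell are given in \cite{BSS,CPR,Schweighofer}. Sloth \cite{Sloth} found a nonnegative bivariate quartic with a single zero that has a negative Bernstein coefficient on every triangulation of the standard triangle. That quartic is a sum of squares, so it is certified as soon as one allows cuts along conics, or squares as coefficients. In fact, sum of squares coefficients certify every nonnegative polynomial on a triangle \cite{Sch06}. In dimension three and higher they fail on each fixed cell \cite{Sch00}, but this does not exclude a subdivision adapted to the polynomial. Such adapted proofs are studied by Ahmadi, Dash, Hua and Stellato \cite{ADHS}, who ask whether every nonnegative homogeneous polynomial has one in their sense. We consider isolated zeros, as in \cite{Sloth}, and our examples are not homogeneous.

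This paper asks how much curvature of the cuts a counterexample can withstand. A polynomial $P$ of degree $d$ always has the circular certificate that uses the inequality $P\geq0$ itself, so the most one can exclude is all cuts of degree less than $d$. We show that
\begin{equation}\label{eq:quintic}
P=x^5+y^5+z^5+xy^3+z^3-3x^2yz
\end{equation}
attains this limit, even against sum of squares coefficients. For these coefficients we find all dimensions and degrees in which a polynomial with finitely many zeros attains it. We also prove that the limit is never attained in the plane, even when the coefficients must be constants.

The leading part $x^5+xy^3+z^3-3x^2yz$ of \eqref{eq:quintic} is a classical element of the symbolic square of the ideal of the curve $(t^3,t^4,t^5)$. Benoist \cite{Benoist} used it to obstruct sums of squares in local rings, and we owe the choice of this polynomial to that work. The new point is an obstruction that survives every subdivision of lower degree, as well as the added terms that isolate the zero.

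Section~\ref{sec:prelim} defines the certificates and states the main theorem. Section~\ref{sec:counter} constructs the counterexamples, and Section~\ref{sec:sharp} treats the remaining dimensions and degrees. Both use lemmas from Appendix~\ref{app}.

\section{Preliminaries}\label{sec:prelim}
Let $\triangle=\{x\in\R^n \mid x_i\geq0,\ \sum_i x_i\leq1\}$. For a list $g=(g_1,\dots,g_m)$ of polynomials, put $g^\alpha=\prod_j g_j^{\alpha_j}$ and $K(g)=\{x \mid g_1(x)\geq0,\dots,g_m(x)\geq0\}$.

\begin{definition}[Piecewise Certificate]\label{def:cert}
A \emph{piecewise certificate} for $P$ consists of finitely many lists $g$ whose cells $K(g)$ cover $\triangle$ and, for each list, an identity
\begin{equation}\label{eq:cert}
P=\sum_\alpha c_\alpha g^\alpha
\end{equation}
with finitely many terms and constants $c_\alpha\geq0$. In a \emph{weighted} piecewise certificate the $c_\alpha$ may be sums of squares of polynomials. The members of the lists are the \emph{cuts}, and their largest degree is the \emph{cut degree}.
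\end{definition}

The cells may overlap, and there is no bound on their number, on $|\alpha|$, or on the degrees of the $c_\alpha$.

\begin{example}
A Bernstein certificate obtained by any combination of subdivision and degree elevation is a piecewise certificate of cut degree one. Its cuts are the barycentric coordinates of the simplices. A sum of squares $\sum_j q_j^2$ has the piecewise certificate with lists $(\pm q_1,\pm q_2,\dots)$. Hence cut degree two suffices for the quartic of \cite{Sloth}.
\end{example}

\begin{theorem}\label{thm:main}
Let $n\geq1$ and $d\geq2$.
\begin{enumerate}
\item[(a)] If $n\geq3$, $d\geq4$ and $(n,d)\neq(3,4)$, there is a polynomial of degree $d$, zero at the origin and positive on the rest of $\triangle$, for which every piecewise certificate, weighted or not, has cut degree at least $d$.
\item[(b)] If $n\leq2$ or $d\leq3$, every polynomial of degree $d$ that is nonnegative on $\triangle$ has a piecewise certificate of cut degree at most $d-1$.
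\item[(c)] If $(n,d)=(3,4)$, every polynomial of degree $d$ that is nonnegative on $\triangle$ and has finitely many zeros there has a weighted piecewise certificate of cut degree at most $3$.
\end{enumerate}
\end{theorem}

We do not know whether the weights can be removed in (c).

The counterexamples are analyzed through initial forms. Given positive integers $w_1,\dots,w_n$, the monomial $x^a$ has \emph{weight} $\sum_i w_ia_i$. If $H$ is a $C^\infty$ function with nonzero Taylor series at the origin, its \emph{initial form} $\ini(H)$ is the part of lowest weight of that series. The initial form of a product is the product of the initial forms.

\section{Counterexamples}\label{sec:counter}
This section proves Theorem~\ref{thm:main}(a). We begin with three variables and $d\geq5$. Consider
\[
F=m_1+m_2+m_3-3m_0,\qquad P=F+y^d+z^d,
\]
where $m_1=x^d$ and the other monomials and the weights are as follows:
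\[
\begin{array}{c|ccc|c|c}
 & m_2 & m_3 & m_0 & (w_1,w_2,w_3) & D\\ \hline
3\nmid d & x^ry^3 & z^3 & x^{(d+r)/3}yz & (3,\ d-r,\ d) & 3d\\
3\mid d & y^3z & x^rz^5 & x^{(d+r)/3}yz^2 & (5,\ (4d+r)/3,\ d-r) & 5d
\end{array}
\]
In the first row $r\in\{1,2\}$ is chosen so that $3\mid d+r$. In the second row $r=0$ if $5\nmid d$, and $r=3$ otherwise. In all cases $2r<d$. For $d=5$ we obtain \eqref{eq:quintic}, with weights $(3,4,5)$.

Each $m_i$ has weight $D$ and degree at most $d$, and $m_0^3=m_1m_2m_3$. By the inequality of arithmetic and geometric means, $F\geq0$ on the nonnegative orthant. Moreover, $F$ and $\nabla F$ vanish at $\mathbf 1=(1,1,1)$. Thus $P$ has degree $d$, is nonnegative on the orthant, and vanishes there only at the origin. Since $w_2,w_3>w_1$, we have $\ini(P)=F$.

The polynomial $F$ has three further properties.

\emph{(i) The only monomials of weight $D$ are $m_0,\dots,m_3$.} Let $x^iy^jz^k$ have weight $D$. In the first row, reduction modulo $3$ gives $j\equiv k$, so $y^jz^k$ is a product of factors $yz$, $y^3$, $z^3$. In the second row, $3w_2+w_3=5d$ and $5\nmid w_3$, so reduction modulo $5$ gives $k\equiv2j$. Then $y^jz^k$ is a product of factors $yz^2$, $y^3z$, $z^5$, $y^5$. Since $2r<d$, each listed factor has weight greater than $D/2$, so at most one occurs. The factor $y^5$ has weight greater than $D$. Four possibilities remain in each row.

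\emph{(ii) A combination of monomials of weight $D$ whose gradient vanishes at $\mathbf 1$ is a multiple of $F$.} Let $a_i$ be the exponent vector of $m_i$. The gradient of $\sum_i c_im_i$ at $\mathbf 1$ is $\sum_i c_ia_i$. The vectors $a_1,a_2,a_3$ are linearly independent, so up to scaling the only relation is $a_1+a_2+a_3-3a_0=0$.

\emph{(iii) $F$ is irreducible.} No variable divides $F$. Hence a proper factorization would write the Newton triangle of $F$ as a Minkowski sum of two lattice polytopes, neither of which is a point. Such a summand is a homothetic copy of the triangle, with ratio $0<\lambda<1$. Then $a_1+\lambda(a_2-a_1)$ would be the exponent of a fifth monomial of weight $D$, contrary to (i).

\begin{proposition}\label{prop:rigid}
Let $P'$ be any polynomial in $x,y,z$ with $\ini(P')=F$. Suppose that finitely many cells cover a neighborhood of the origin in the nonnegative orthant, and that $P'$ satisfies a weighted identity \eqref{eq:cert} on each cell. Then some cut has initial form $cF$ with $c\neq0$. This holds even if the cuts and the functions being squared are only $C^\infty$ near the origin.
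\end{proposition}
\begin{proof}
Expand the identities into terms $H=q^2g^\alpha$, and let $C$ be the total number of terms. At a point of a cell, the terms of that cell are nonnegative and add up to $P'$. The largest one therefore satisfies $P'/C\leq H\leq P'$. By Lemma~\ref{lem:compare} and (ii), some term has an initial form that is a nonzero multiple of $F$. By (iii), exactly one factor of this term, counted with multiplicity, has a nonconstant initial form, and that form is a multiple of $F$. This factor is a cut, because $q$ occurs twice.
\end{proof}

In every certificate for $P$, some cut therefore contains the monomial $x^d$. This proves (a) for $n=3$ and $d\geq5$. The same cut has zero gradient at the origin. Consequently, smoothly curved simplices, whose barycentric coordinates are $C^\infty$ functions with nonzero gradients, do not certify $P$ either.

For $n=d=4$, let $F=x^5+xy^3+z^3-3x^2yz$ and consider
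\[
\tilde P=xt^2+x^2t^2+2(t-x^2)^2+xy^3+z^3-3x^2yz+y^4 .
\]
With $u=t-x^2$ we have
\[
\tilde P=F+y^4+(xt+u)^2+(1-x)u^2,
\]
so $\tilde P$ is nonnegative on $\triangle$ and vanishes there only at the origin. Substitute $t=x^2$ in a certificate for $\tilde P$. The result satisfies the hypothesis of Proposition~\ref{prop:rigid} for $P'=F+y^4+x^6$, since the last two terms have weights $16$ and $18$, while $D=15$. Hence there is a cut $g$ such that $g(x,y,z,x^2)$ contains $xy^3$. No other monomial becomes $xy^3$ under the substitution, so $\deg g\geq4$.

In higher dimensions, add the sum of the remaining variables to $P$ or $\tilde P$. Setting these variables to zero in a certificate leads back to the cases above. This completes the proof of (a).

\begin{example}
In the plane the same method gives half the degree. For $k\geq2$, the only zero of $(y-x^k)^2+y^3$ on $\triangle$ is the origin. With weights $(1,k)$, the monomials of weight $2k$ are $y^2$, $x^ky$, $x^{2k}$. By Lemma~\ref{lem:compare}, every unweighted certificate contains a product of cuts with initial form $c(y-x^k)^2$, and hence a cut of degree at least $k$. Together with (b), this places the worst unweighted cut degree in the plane between $d/2$ and $d-1$ for even $d\geq4$.
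\end{example}

\section{Sharpness}\label{sec:sharp}
This section proves parts (b) and (c). The cells are obtained by compactness.

Let $\U$ be an ultrafilter on $\triangle$. A statement holds \emph{along} $\U$ if it holds on a member of $\U$. In this section a \emph{cut} is a polynomial of degree at most $d-1$ that is nonnegative along $\U$. Let $S$ be the set of nonnegative combinations of products of cuts, and let $T$ be the corresponding set with sum of squares coefficients.

It suffices to show, for every $\U$, that $P\in S$ in case (b) and $P\in T$ in case (c). Indeed, suppose that no finite family of cells carrying an identity \eqref{eq:cert} of the required kind covers $\triangle$. Then the complements of all such cells lie in one ultrafilter. An expression of $P$ as an element of $S$, respectively $T$, gives such a cell in that ultrafilter, which is a contradiction.

\subsection{Degrees two and three}
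Let $d\in\{2,3\}$. After homogenizing with barycentric coordinates, it is enough to prove the following. If a form $H$ of degree $d$ is nonnegative on the orthant of $\R^m$, and $\U$ is an ultrafilter on that orthant, then $H=\sum_i\ell_iG_i$ with forms $\ell_i$, $G_i$ of degrees $1$, $d-1$ that are nonnegative along $\U$.

We use induction on $m$. The claim is trivial if $\{0\}\in\U$. Otherwise Lemma~\ref{lem:flag} gives coordinates $(s,v)\in\R\times\R^{m-1}$ with the same hypotheses and with $v/s\to0$ along $\U$. Write
\[
H(s,v)=s\,G(s,v)+H(0,v).
\]
The induction hypothesis applies to $H(0,v)$ and the image of $\U$. It remains to show that $G(1,v)$, the Taylor polynomial of $H(1,v)$ of order $d-1\leq2$, is nonnegative for small $v\geq0$. This is clear if its constant term is positive. Otherwise its linear part $L$ has nonnegative coefficients. Its quadratic part, if any, is nonnegative on the face of the orthant where $L=0$, and differs from its restriction to that face by $O(|v|L(v))$. The claim follows.

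\subsection{Local setting}
For the remaining cases let $d\geq4$, and move the limit of $\U$ to the origin. Let $\R\{X\}$ be the ring of real analytic germs at the origin and $\m$ its maximal ideal. Put
\[
\hat S=\bigcap_N(S+\m^N),\qquad \hat T=\bigcap_N(T+\m^N).
\]
These sets are closed under sums and products, and $\hat T$ contains the square of every germ. For $M\in\{S,T,\hat S,\hat T\}$ and $s\in M$, define
\begin{align*}
\B(s)&=\{f \mid Cs\pm f\in M\text{ for some }C>0\},\\
\I(s)&=\{f \mid \varepsilon s\pm f\in M\text{ for all }\varepsilon>0\}.
\end{align*}
This is the order unit technique of \cite{Handelman,BSS}. Lemma~\ref{lem:calc} lists its rules, which we use freely.

If $P(0)>0$, then $P\in S$. If $P(0)=0$ and $\{0\}\in\U$, then all coordinates lie in the ideal $\B(0)\subset S$, and so does $P$. We may therefore assume that $P(0)=0$ and $\{0\}\notin\U$. Apply Lemma~\ref{lem:flag} to the tangent cone of $\triangle$, and call the resulting coordinates $x,y$ or $x,y,z$. Then $P\geq0$ on the orthant near the origin, the coordinates are cuts, and all of them except $x$ lie in $\I(x)$.

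\subsection{Two variables}
We prove (b) for $n=2$. The case $n=1$ follows by adding a variable.

If $P$ factors over $\R$, then it is a product of two cuts. If it is irreducible over $\R$ but not over $\mathbb C$, then it is a sum of two squares of polynomials of degree $d/2$. In both cases $P\in S$, so assume that $P$ is irreducible over $\mathbb C$. The linear part $ax+by$ of $P$ has $a,b\geq0$. If $a>0$, then $P\in ax+\I(x)\subset S$. If $b>0$, then $P=x^jG_1(x)+yG_2(x,y)$ with $G_1(0),G_2(0)>0$, and again $P\in S$. Hence assume that $P\in\m^2$.

Write $f\lesssim g$ if $f\leq Cg$ near the origin on the sector $0\leq y\leq x$, for some constant $C$. Then $P\lesssim x^2$. Consider the ideal
\[
J=\{f\in\R\{x,y\} \mid f^2\lesssim P\}.
\]
Let $\mathfrak c$ be the adjoint ideal. It consists of the germs $c$ for which $c\,dx/P_y$ is holomorphic on each normalized complex branch of $P=0$ at the origin. We use the classical theorem that the adjoint conditions of an irreducible plane curve of degree $d$ are independent in degree $d-3$; see \cite{Gorenstein} or \cite[Chapter~I, Appendix~A]{ACGH}. After taking real parts, it gives
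\begin{equation}\label{eq:adj}
\R\{x,y\}=\R[x,y]_{\leq d-3}+\mathfrak c .
\end{equation}

\emph{Step 1: $J$ contains $P_x$ and $y\mathfrak c$.} On the sector and for $|h|\leq x$ we have $0\leq P(x+h,y)\leq P+hP_x+Ch^2$. Since $P\lesssim x^2$, we may take $h=\pm\delta\sqrt P$ with a fixed small $\delta>0$. This gives $|P_x|\lesssim\sqrt P$.

By Weierstrass preparation, $P$ is a unit times $W=\prod_i(y-\eta_i(x))$, where the $\eta_i$ are Puiseux series whose values are distinct for small $x>0$. If $c\in\mathfrak c$, then $c(x,\eta_i)/W_y(x,\eta_i)=O(1/x)$. Weierstrass division of $c$ by $W$, followed by Lagrange interpolation of the remainder, gives for $y>0$
\[
|yc|\lesssim P+\sum_i\frac{yP}{x\,|y-\eta_i|}.
\]
If $\eta_i(x)$ is real, then $\eta_i(x)\leq0$, because $P$ changes sign at a simple root. The corresponding summand is then at most $P/x\lesssim\sqrt P$. If $\eta_i(x)$ is not real, its conjugate is another root, so $P\leq C|y-\eta_i|^2$. Since $y\leq x$, the summand is again at most a constant times $\sqrt P$. Thus $yc\in J$.

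\emph{Step 2: $J$ is generated by polynomials of degree at most $d-1$, and}
\begin{equation}\label{eq:J}
\R\{x,y\}=\R[x,y]_{\leq d-2}+J .
\end{equation}
The polynomial $P(x,0)$ is nonzero and vanishes at $0$, so $P_x(x,0)$ vanishes to order at most $d-1$. Every germ can therefore be written as $r(x)+q(x)P_x+yf_1$, where $r$ is a polynomial of degree at most $d-2$ and $q,f_1$ are germs. Applying \eqref{eq:adj} to $f_1$ and using Step~1 proves \eqref{eq:J}. In particular $\m^N\subset J$ for some $N$.

Let $J'$ be the ideal generated by the polynomials of degree at most $d-1$ in $J$. By \eqref{eq:J}, each monomial of degree $d-1$ is congruent modulo $J'$ to a polynomial of degree at most $d-2$. By induction on the degree, so is every polynomial. Hence $J\subset J'+\m^{N+1}\subset J'+\m J$, and $J=J'$ by Nakayama's lemma.

\emph{Step 3: removal of the squares.} We work with $M=\hat S$. Choose finitely many generators of $J$ as in Step~2. Let $j$ be one of largest absolute value along $\U$, with its sign chosen so that it is a cut. Then $J\subset\B(j)$ and $\m J\subset\I(j)$.

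By Step~2, every germ has the form $f=g+e$ with $g\in\R[x,y]_{\leq d-1}$ and $e\in\m J$. If $|g|\leq\varepsilon j$ along $\U$ for every $\varepsilon>0$, then $f\in\I(j)$. Otherwise, after a change of sign, $g-\delta j$ is a cut for some $\delta>0$, and $f=(g-\delta j)+(\delta j+e)\in\hat S$. Therefore
\begin{equation}\label{eq:dich}
f^2\in\hat S\quad\text{or}\quad f^2\in\I(j^2)\qquad\text{for every germ }f.
\end{equation}
Since $j,x^N\in J$, the polynomial $P-\varepsilon j^2-\varepsilon x^{2N}$ is nonnegative on the sector near the origin for small $\varepsilon>0$. By Lemma~\ref{lem:quadrant}, it is a finite sum of terms $(x-y)^ky^lf^2$. Now \eqref{eq:dich} yields
\[
P-\varepsilon x^{2N}\in\hat S+\varepsilon j^2+\I(j^2)\subset\hat S,
\]
and $P\in S$ by Lemma~\ref{lem:calc}(iv). This completes the proof of (b).

\subsection{Quartics in three variables}
We prove (c), working with $M=\hat T$. As in the treatment of globally nonnegative quartics in \cite{Benoist}, the plan is to split off a square. Here the boundary of the orthant requires additional cuts.

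The zero at the origin is isolated in the orthant. By the \L ojasiewicz inequality, $f=P-x^N$ is nonnegative on the orthant near the origin for some $N\geq5$. By Lemma~\ref{lem:calc}(iv), it suffices to show that $f\in\hat T$. Note that $x^N\in\I(x^4)$, and that the lowest term of $P(x,0,0)$ is a positive multiple of $x^k$ with $k\leq4$. Let $P_i$ be the homogeneous part of $P$ of degree $i$.

\emph{Case 1: $P_1\neq0$.} Some coordinate $t$ has a positive coefficient in $P_1$. Then $f=f|_{t=0}+tG$ with $G(0)>0$, and Lemma~\ref{lem:quadrant} applies to $f|_{t=0}$.

\emph{Case 2: $P_1=P_2=0$.} Then $P_3$ is nonnegative on the orthant, so it is a cut. For some $c>0$, either $P\in cx^3+\I(x^3)$ or $P\in P_3+cx^4+\I(x^4)$. In both cases
\begin{equation}\label{eq:margin}
P-\delta x^4\in\hat T\quad\text{for some }\delta>0,
\end{equation}
and hence $f\in\hat T$.

\emph{Case 3: $P_1=0$ and $P_2\neq0$.} The form $P_2$ is nonnegative on the orthant. Replace the basis vector $e_3$ by $e_3+c_2e_2+c_1e_1$, where $c_1,c_2>0$ are generic and $c_2$ is large. Lemma~\ref{lem:flag} permits this. Write
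\[
P_2=P_2(x,y,0)+(ax+by)z+cz^2 .
\]
By genericity, $c>0$, and $a=0$ or $b=0$ occurs only if $e_1$ or $e_2$, respectively, lies in the kernel of $P_2$. If $a=0$, then $b\geq0$. This follows from the size of $c_2$ when $P_2(e_2)>0$, and from the nonnegativity of $P_2$ when $P_2(e_2)=0$.

Put $h=-P_z(x,y,0)$, which has degree at most three. If $-h$ is a cut, then
\[
f=f(x,y,0)+z(-h)+z^2G\in\hat T,
\]
by Lemma~\ref{lem:quadrant} and because $G(0)=c>0$. So assume that $h>0$ along $\U$. Let $z=\varphi(x,y)$ be the analytic solution of $f_z=0$ through the origin. Then $\varphi$ is a positive unit times $h$, and
\[
f=V\cdot(z-\varphi)^2+R(x,y),\qquad V(0)>0.
\]
The germ $R=f(x,y,\varphi)$ is nonnegative where $x,y,h\geq0$. It remains to show that $R\in\hat T$.

If $h\geq0$ near the origin on a sector $0\leq y\leq\delta x$, then Lemma~\ref{lem:quadrant} gives $R\in\hat T$. This is so when $a\neq0$. Hence let $a=0$, and write
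\[
h=-by+\gamma x^2+\rho,\qquad\rho\in(xy,y^2,x^3).
\]
Along $\U$ we have $h>0$ and $\rho/x^2\to0$, so $\gamma\geq0$. If $\gamma>0$ and $b=0$, then $h\geq0$ on a sector again. Two possibilities are left.

Suppose that $\gamma=0$. Then $h\in\I(x^2)$, so $R\in P(x,y,0)+\I(x^4)$, and it suffices to prove \eqref{eq:margin} for $P(x,y,0)$. If $b=0$, this polynomial has no quadratic part, and the argument of Case~2 applies. If $b>0$, then $y\in\I(x^2)$. Since $P$ has no term $y$ or $xy$, we get $P(x,y,0)\in P(x,0,0)+\I(x^4)$, and \eqref{eq:margin} follows.

Suppose finally that $\gamma>0$ and $b>0$. Near the origin, $h\geq0$ means $y\leq\psi(x)$, where $\psi=(\gamma/b)x^2+O(x^3)$ is analytic. Let $\theta\in[0,\gamma/b]$ be the limit of $y/x^2$ along $\U$, and put $\tilde y=y-\theta x^2\in\I(x^2)$. We may assume that $R\neq0$, so that $R$ is a unit times a power of $x$ times a Weierstrass polynomial in $\tilde y$. Write $R=R_1R_2$, where $R_1$ is the product of the factors $\tilde y-\eta(x)$ over the Puiseux roots $\eta$ of order greater than two, including zero roots. This family of roots is stable under monodromy and conjugation, so $R_1$ and $R_2$ are real analytic.

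Give $x,\tilde y$ the weights $1,2$. The roots of $R_2$ have order at most two, so $\ini(R_2)$ contains a term $\mu x^k$ with $\mu\neq0$. Change the signs of both factors, if necessary, so that $\mu>0$. Then $R_2\in\mu x^k+\I(x^k)\subset\hat T$. Moreover, for small $\delta>0$ and then small $x>0$, we have $R_2>0$ on the band $|\tilde y|\leq\delta x^2$. So $R_1\geq0$ on the part of the band where $0\leq y\leq\psi(x)$. All real zeros of $R_1$ lie in the interior of the band, so this sign persists beyond its edges. If $\theta<\gamma/b$, it follows that $R_1\geq0$ where $x,y\geq0$. If $\theta=\gamma/b$, it follows that $R_1\geq0$ where $x,h\geq0$. Both $(x,y)$ and $(x,h)$ are analytic coordinate systems consisting of cuts. Lemma~\ref{lem:quadrant} gives $R_1\in\hat T$, and hence $R\in\hat T$. This completes the proof of Theorem~\ref{thm:main}.

\appendix
\section{Auxiliary Results}\label{app}

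\begin{lemma}\label{lem:compare}
Let $P$ be a polynomial whose initial form $F$ has weight $D$ and vanishes, with its gradient, at $\mathbf 1=(1,\dots,1)$. Let $\mathcal H$ be a finite set of $C^\infty$ functions near the origin, and let $C>0$. Suppose that at each point of the positive orthant near the origin, some $H\in\mathcal H$ satisfies $|P|/C\leq|H|\leq C|P|$. Then some $H\in\mathcal H$ has an initial form of weight $D$ that vanishes, with its gradient, at $\mathbf 1$.
\end{lemma}
\begin{proof}
Let $\mathcal H'$ consist of the members of $\mathcal H$ with nonzero Taylor series. Let $\Omega$ be the dense subset of the positive orthant on which $F$ and all $\ini(H)$, $H\in\mathcal H'$, are nonzero. For $p\in\Omega$ put $p(\tau)=(\tau^{w_1}p_1,\dots,\tau^{w_n}p_n)$. As $\tau\downarrow0$,
\[
P(p(\tau))=\tau^D(F(p)+o(1)).
\]
One function $H$ satisfies the two bounds at $p(\tau)$ for a sequence of $\tau$ tending to zero. By the lower bound, $H\in\mathcal H'$. If $\ini(H)$ has weight $E$, then $H(p(\tau))=\tau^E(\ini(H)(p)+o(1))$. Hence $E=D$ and $|\ini(H)(p)|\leq C|F(p)|$.

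Choose a vector $v$ that is not orthogonal to any nonzero vector $\nabla\ini(H)(\mathbf 1)$, $H\in\mathcal H'$. For large $k$, choose $p^{(k)}\in\Omega$ with $p^{(k)}=\mathbf 1+v/k+O(k^{-2})$. The preceding paragraph yields the same $H$ for infinitely many $k$, and for these
\[
|\ini(H)(p^{(k)})|\leq C|F(p^{(k)})|=O(k^{-2}).
\]
Thus $\ini(H)(\mathbf 1)=0$ and $v\cdot\nabla\ini(H)(\mathbf 1)=0$. By the choice of $v$, the gradient is zero.
\end{proof}

\begin{lemma}\label{lem:flag}
Let $\U$ be an ultrafilter on a full-dimensional polyhedral cone $K\subset\R^n$, with $\{0\}\notin\U$. There is a basis $e_1,\dots,e_n$ whose orthant lies in $K$ and belongs to $\U$, and whose coordinates satisfy $x_1>0$ and $x_{i+1}\leq\varepsilon x_i$ along $\U$, for every $\varepsilon>0$. These properties persist when a nonnegative combination of $e_1,\dots,e_{n-1}$ is added to $e_n$.
\end{lemma}
\begin{proof}
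After a finite subdivision we may assume that $K$ is simplicial. Let $e_1$ be the limit of $x/|x|$ along $\U$. The stellar subdivision of $K$ at $e_1$ has a cone that belongs to $\U$. In its coordinates, $x_1>0$ and $x_i/x_1\to0$ for $i>1$. Repeat the construction with $(x_2,\dots,x_n)$, unless this vector is zero along $\U$. The last operation in the statement shrinks the orthant and replaces $x_i$ by $x_i-c_ix_n$ for $i<n$, which lies between $x_i/2$ and $x_i$ along $\U$.
\end{proof}

\begin{lemma}\label{lem:calc}
Let $\U$ converge to the origin. Let $M$ be $S$ or $T$ in the ring $\R[X]$, or $\hat S$ or $\hat T$ in the ring $\R\{X\}$. Write $\m$ for the ideal of the origin in that ring, and let $s,t\in M$.
\begin{enumerate}
\item[(i)] $M$ contains every element that is positive at the origin.
\item[(ii)] $\B(s)$ and $\I(s)$ are ideals, and $\B(s)\B(t)\subset\B(st)$, $\I(s)\B(t)\subset\I(st)$, $\m\B(s)\subset\I(s)$.
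\item[(iii)] Let $s$ be a cut and let $f$ be a polynomial of degree at most $d-1$. If $|f|\leq Cs$ along $\U$ for some $C>0$, then $f\in\B(s)$. If this holds for every $C>0$, then $f\in\I(s)$.
\item[(iv)] Suppose that $|x_i|\leq x_1$ along $\U$ for all $i$. If $P$ is a polynomial and $P-\varepsilon x_1^N\in\hat S$ for some $\varepsilon>0$ and $N$, then $P\in S$. The same holds for $\hat T$ and $T$.
\end{enumerate}
\end{lemma}
\begin{proof}
The sets $\B(s)$ and $\I(s)$ are vector spaces. The first two inclusions in (ii) follow from
\[
2(st\pm fg)=(s+f)(t\pm g)+(s-f)(t\mp g).
\]
Each $\varepsilon\pm x_i$ is a cut, so $x_i\in\I(1)$. In the polynomial ring, it follows that $\B(1)$ is the whole ring and that $\m\subset\I(1)$. This gives (i) for polynomials, and truncation gives it for germs. Hence $\B(1)$ is the whole ring and $\m\subset\I(1)$ in all four cases, which proves the rest of (ii). In (iii), the polynomials $Cs\pm f$ are cuts.

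For (iv), write $P=s+\varepsilon x_1^N+r$ with $s\in S$ and a polynomial $r\in\m^{N+1}$. For $M=S$, parts (ii) and (iii) give $\m\subset\B(x_1)$ and so $r\in\I(x_1^N)$. Thus $\varepsilon x_1^N+r\in S$. The proof for $T$ is identical.
\end{proof}

\begin{lemma}\label{lem:quadrant}
If $f\in\R\{u,v\}$ is nonnegative for small $u,v\geq0$, then $f$ is a finite sum of terms $u^kv^lq^2$ with $k,l\in\{0,1\}$ and $q\in\R\{u,v\}$.
\end{lemma}
\begin{proof}
Every nonnegative analytic germ in two variables is a sum of squares of analytic germs \cite{BR}. Apply this to $f(s^2,t^2)$, and write each germ being squared as $\sum_{k,l\in\{0,1\}}s^kt^lq_{kl}(s^2,t^2)$. Averaging over the signs of $s$ and $t$ removes the mixed terms and gives the claim.
\end{proof}

\end{document}
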